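\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\off}{off}
\newcommand{\T}{\mathcal T}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Logarithmic Complexity and Sharp Inner Tolerances for the\\ Barrier Primal Dual Hybrid Gradient Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Barrier Primal Dual Hybrid Gradient method (BPDHG) of Zhou, Cipolla and Vuong is known to approach the solution set of a strictly feasible, full rank linear program, with an iteration bound of order $\iota^{-2}\log(1/\iota)$ for accuracy $\iota$. We analyze the same algorithm with the inner tolerance $\widehat C\mu^p$, where $\mu$ is the barrier parameter. For $0<p\le1$ it needs only $O(\log(1/\iota))$ iterations on every solvable linear program, from every starting point. For $2/3<p\le1$ the same holds on every semidefinite program that has a strictly complementary solution. Both ranges of $p$ are exact. Without strict complementarity, we prove a polylogarithmic bound if the KKT mapping is metrically subregular at a single solution. For $p<1$, the whole sequence converges as soon as a KKT point exists.
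\end{abstract}

\section{Introduction}
Linear programs (LP) and semidefinite programs (SDP) are basic models in planning, control and data analysis. Both can be written as
\begin{equation}\label{P}
\min_{x\in\mathbb E}\ \ip cx\quad\text{s.t.}\quad Ax=b,\ x\succeq0,
\end{equation}
where $\mathbb E$ is the space of symmetric $n\times n$ matrices with a given block diagonal pattern and $A:\mathbb E\to\mathbb R^m$ is linear. Problem \eqref{P} is an LP when all blocks have size one.

When Newton systems are too large to factorize, the Primal Dual Hybrid Gradient method (PDHG) \cite{CP} is a common choice. On LP it converges linearly, with or without restarts \cite{AHLL,LY}. On SDP the known rates depend on the solution to which the iterates happen to converge. Kang, Jiang and Yang \cite{KJY} proved linear convergence of ADMM when the limit is strictly complementary. Jiang \cite{J} and Ding, Lu and Yang \cite{DLY} did so for PDHG. Jiang also showed that uniform linear convergence near a solution is equivalent to metric subregularity of the KKT mapping there. Recently, Ding and Yang \cite{DY} designed a different iteration, a triangular log-det PDHG, which converges linearly whenever a strictly complementary solution exists.

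Another line of work applies a splitting method to a sequence of logarithmic barrier problems. The ADMM-based interior point method \cite{ABIP} has complexity $O(\iota^{-1}\log(1/\iota))$ on LP. It was extended to cones in \cite{ABIP2}, and \cite{PG} studies such splittings for a fixed barrier parameter. Zhou, Cipolla and Vuong \cite{ZCV} use PDHG as the inner solver and call the result BPDHG. Their main theorem \cite[Theorem 3]{ZCV} treats an LP with full row rank and strictly feasible primal and dual. It shows that the distance from the outer iterates to the solution set tends to zero if the inner problems are solved accurately enough. For the tolerance $\widehat C\mu^{1+\xi}$, $\xi>0$, and under an additional locality assumption, they bound the total number of iterations by $O((\iota^{-1}+\iota^{-\xi})^2\log(1/\iota))$ \cite[Proposition 2]{ZCV}. Their experiments use a tolerance proportional to $\mu$, which that theory does not cover.

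These analyses compare the iterates with the central path. We compare them with the affine hull of the solution set. The iterates move quickly across this affine set and slowly along it. A suitable tolerance does not wait for the slow motion to finish, but still leaves the barrier enough time to push the iterates away from the relative boundary of the solution set.

\subsection{Contribution}
We use the inner tolerance $\widehat C\mu^p$. In the first three items, the starting point, the constant $\widehat C$, the initial barrier parameter and its reduction factor are arbitrary. No rank, strict feasibility, uniqueness or locality assumption is made, so the central path need not exist.
\begin{enumerate}
\item The inner loops have bounded length, and the total complexity is $O(\log(1/\iota))$, on every solvable LP if $0<p\le1$, and on every SDP with a strictly complementary solution if $2/3<p\le1$ (Theorem~\ref{th:main}). This replaces the polynomial dependence on $1/\iota$ in \cite{ZCV,ABIP} by a logarithmic one.
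\item If the KKT mapping is metrically subregular at some solution and $2/3<p<1$, the complexity is $O(\log^2(1/\iota))$. It becomes $O(\log(1/\iota))$ with a quadratic reduction of $\mu$ (Theorem~\ref{th:ms} and Proposition~\ref{pr:total}). This hypothesis does not refer to the limit, unlike those of \cite{KJY,J,DLY}, and it is strictly weaker than the strict complementarity assumed in \cite{DY}.
\item If $0<p<1$, the whole sequence converges on every SDP with a KKT point. For $p$ close to one, the limit is maximally complementary, and a KKT residual $\iota$ costs $O(\iota^{-\beta})$ iterations with $\beta<1$ (Theorem~\ref{th:conv} and Proposition~\ref{pr:total}).
\item The ranges in the first item are exact. Every $p>1$, as used in \cite{ZCV}, can require order $1/\iota$ iterations on an LP. Every $p\le2/3$ can require order $1/\iota$ iterations on an SDP with a strictly complementary solution (Propositions~\ref{pr:tight} and~\ref{pr:loose}).
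\end{enumerate}
As in \cite{ZCV}, the constants depend on the instance, and they also depend on the starting point. We do not claim that BPDHG is faster than restarted PDHG on LP.

Section~\ref{sec:pre} fixes the notation. Section~\ref{sec:alg} analyzes first the inner loop and then the outer loop. Section~\ref{sec:ex} contains the lower bounds.

\section{Preliminaries}\label{sec:pre}
We give $\mathbb E$ the trace inner product, write $A^\top$ for the adjoint of $A$, and set $s(y):=c-A^\top y$. The step sizes $\tau,\sigma>0$ satisfy $\tau\sigma\|A\|^2<1$, so that
\[
Q:=\begin{bmatrix}\tau^{-1}I&A^\top\\A&\sigma^{-1}I\end{bmatrix}\succ0 .
\]
\emph{For pairs $z=(x,y)$, all inner products, norms, distances and projections are those induced by $Q$.} The letters $C$ and $\kappa$ denote positive constants that may change from line to line. They may depend on the problem and on the input of the algorithm, but never on an iteration index. Throughout, we assume that the KKT set
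\[
Z^{**}:=\{(x,y)\mid Ax=b,\ x\succeq0,\ s(y)\succeq0,\ \ip x{s(y)}=0\}
\]
is nonempty, and we call its elements solutions.

Fix $z^\circ=(x^\circ,y^\circ)$ in the relative interior of the convex set $Z^{**}$, and let $s^\circ=s(y^\circ)$. The ranges of $x^\circ$ and $s^\circ$ contain those of $x$ and $s(y)$ for every solution $(x,y)$. After an orthogonal change of basis in each block, $x^\circ$ and $s^\circ$ are diagonal. Let $B$ and $N$ be the disjoint supports of their diagonals, and let $T$ be the set of remaining indices. Let $\off(x,s)$ list the entries of $x$ outside $B\times B$ and those of $s$ outside $N\times N$. Define
\[
\mathcal L:=\{w=(x,y)\mid Ax=b,\ \off(x,s(y))=0\},\qquad V(w):=\diag(x_{BB},s(y)_{NN}).
\]
Then $Z^{**}=\{w\in\mathcal L\mid V(w)\succeq0\}$. Let $L$ be the linear space parallel to $\mathcal L$, let $\mathcal V$ be the linear part of $V$ on $L$, and let $\mathcal V^*$ be its adjoint. Since $\mathcal L$ is defined by linear equations, all $x,s\in\mathbb E$ and $y\in\mathbb R^m$ satisfy
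\begin{equation}\label{lin}
\dist((x,y),\mathcal L)\le C\big(\|Ax-b\|+\|s(y)-s\|+\|\off(x,s)\|\big).
\end{equation}
The same bound holds for $L$, with $b$ and $c$ replaced by zero.

\begin{definition}[Complementarity]
A solution $w=(x,y)$ is maximally complementary if $V(w)\succ0$, and strictly complementary if $x+s(y)\succ0$.
\end{definition}
A strictly complementary solution exists if and only if $T=\emptyset$, and then the two notions agree. This is the case for every solvable LP \cite{GT}.

\begin{definition}[Metric subregularity]
The KKT mapping is metrically subregular at a solution if
\[
\dist((x,y),Z^{**})\le C(\|Ax-b\|+\|s(y)-s\|)
\]
for all $(x,y)$ near that solution and all $s\in\mathbb E$ such that $x,s\succeq0$ and $\ip xs=0$.
\end{definition}
This property holds at every strictly complementary solution \cite{DLY,J}. It can also hold when no such solution exists \cite[Example 4.4]{J}.

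\begin{proposition}[{\L}ojasiewicz inequality {\cite[Corollary 2.6.7]{BCR}}]\label{pr:loj}
Let $f,\varrho\ge0$ be continuous semialgebraic functions on a compact semialgebraic set, and suppose that $f$ vanishes wherever $\varrho$ does. Then $f\le C\varrho^\gamma$ for some $\gamma\in(0,1]$.
\end{proposition}

We use it to obtain a H\"older bound of the kind studied by Sturm \cite{St}, with explicit growth at infinity. Put $f(x,s):=\sum_{i\notin B}x_{ii}+\sum_{i\notin N}s_{ii}$.

\begin{lemma}\label{le:holder}
There is $\gamma\in(0,1]$ such that, if $x,s\succeq0$, $R\ge1$ and $\|x\|+\|y\|+\|s\|\le R$, then
\[
f(x,s)\le CR^{1-\gamma}\big(\|Ax-b\|+\|s(y)-s\|+\ip{s^\circ}x+\ip{x^\circ}s\big)^\gamma .
\]
\end{lemma}
\begin{proof}
On the set where $x,s\succeq0$, $\|x\|+\|y\|+\|s\|\le1$ and $0\le\lambda\le1$, let
\[
\varrho=\|Ax-\lambda b\|+\|\lambda c-A^\top y-s\|+\ip{s^\circ}x+\ip{x^\circ}s .
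\]
If $\varrho=0$, then $(x+x^\circ,y+y^\circ)/(1+\lambda)$ is primal and dual feasible. Its primal part is complementary to $s^\circ$ and its slack is complementary to $x^\circ$. Hence it is a solution, and $f(x,s)=0$. Apply Proposition~\ref{pr:loj} and evaluate at $(x,y,s,1)/R$.
\end{proof}

\section{Barrier Primal Dual Hybrid Gradient method (BPDHG)}\label{sec:alg}
PDHG for the objective $\ip cx-\mu\log\det x$ is the map $\T_\mu(x,y)=(x^+,y^+)$ given by
\begin{equation}\label{step}
v=x-\tau s(y),\qquad x^+=\tfrac12\big(v+(v^2+4\tau\mu I)^{1/2}\big),\qquad y^+=y-\sigma\big(A(2x^+-x)-b\big).
\end{equation}
For LP this is the update of \cite{ZCV}, and $\T_0$ is ordinary PDHG. We attach to it the slack $s^+:=(x^+-v)/\tau$. For $\mu>0$ we have $x^+\succ0$ and $s^+=\mu(x^+)^{-1}$.

\begin{algorithm}[ht]
\caption{BPDHG \cite{ZCV} with the inner tolerance $\widehat C\mu^p$}\label{alg}
\begin{algorithmic}[1]
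\State Given $z^0\in\mathbb E\times\mathbb R^m$, $\mu_0,\widehat C,p>0$ and $\theta\in(0,1)$, set $t=0$.
\For{$j=0,1,2,\dots$}
\Repeat
\State $z^{t+1}=\T_{\mu_j}(z^t)$, \quad $t\gets t+1$
\Until{$\|z^{t-1}-z^t\|\le\delta_j:=\widehat C\mu_j^p$}
\State $\mu_{j+1}=\theta\mu_j$
\EndFor
\end{algorithmic}
\end{algorithm}

Step $t$ maps $z^t$ to $z^{t+1}$, and $\mu(t)$ is the parameter it uses. Loop $j$ consists of $k_j$ steps. We call its last step the \emph{exit step}, and we call a step \emph{interior} if it is neither the first nor the last of its loop. Up to and including Theorem~\ref{th:ms}, we use only that $0<\mu_{j+1}\le\theta\mu_j$.

Let $w^t$ be the projection of $z^t$ onto $\mathcal L$. We associate the following quantities with step $t$:
\begin{gather*}
g^t=z^t-z^{t+1},\qquad r_t=\|g^t\|,\qquad a_t=\|w^{t+1}-w^t\|,\qquad \nu_t=\dist(g^t,L),\qquad d_t=\dist(z^{t+1},\mathcal L),\\
V_t=\diag(x^{t+1}_{BB},s^{t+1}_{NN}),\qquad U_t=\diag(s^{t+1}_{BB},x^{t+1}_{NN}),\qquad u_t=\tr U_t .
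\end{gather*}
Thus $r_t^2=a_t^2+\nu_t^2$. Finally, let $W_t$ be the largest of the numbers $(x^{t+1}_{ii}x^{t+1}_{ll})^{1/2}$ with $(i,l)\notin B\times B$ and $(s^{t+1}_{ii}s^{t+1}_{ll})^{1/2}$ with $(i,l)\notin N\times N$, where $(i,l)$ runs over the block pattern. For an LP, $W_t\le u_t$.

The first lemma combines the proximal point form of PDHG \cite{HY} with an orthogonality argument that is standard for interior point methods \cite{GY}.

\begin{lemma}\label{le:id}
For every step $t$ and every $w\in\mathcal L$, with $\mu=\mu(t)$,
\begin{gather}
Qg^t=\big(s(y^{t+1})-s^{t+1},\ Ax^{t+1}-b\big),\label{res}\\
\ip{g^t}{z^{t+1}-w}=\ip{V(w)}{U_t}-n\mu,\label{orth}\\
\|z^{t+1}-w\|^2+r_t^2+2\ip{V(w)}{U_t}=\|z^t-w\|^2+2n\mu,\label{fejer}\\
w^{t+1}-w^t=\mathcal V^*U_t,\qquad H_t:=U_t-\mu V_t^{-1}\succeq0,\label{tang}\\
d_t\le C(r_t+W_t),\qquad \|V_t-V(w^{t+1})\|\le C(d_t+r_t),\label{near}\\
\ip{V_t}{U_t}\le n\mu+C(r_t+u_t)(d_t+r_t).\label{VU}
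\end{gather}
\end{lemma}
\begin{proof}
Identity \eqref{res} is a rearrangement of \eqref{step}. For $w=(x,y)\in\mathcal L$ it gives $\ip{g^t}{z^{t+1}-w}=\ip{s(y)-s^{t+1}}{x^{t+1}-x}$. This is \eqref{orth}, because $\ip{s(y)}x=0$ and $\ip{s^{t+1}}{x^{t+1}}=n\mu$. Expanding $\|z^t-w\|^2$ gives \eqref{fejer}.

Subtracting \eqref{orth} at two points of $\mathcal L$ shows that $-\ip{g^t}h=\ip{\mathcal Vh}{U_t}$ for all $h\in L$. This is the first part of \eqref{tang}. The second holds because $(x^{-1})_{BB}\succeq(x_{BB})^{-1}$ for $x\succ0$, and likewise for $s$ and $N$. The bounds \eqref{near} follow from \eqref{lin}, \eqref{res} and $|x_{il}|^2\le x_{ii}x_{ll}$. Finally, \eqref{VU} follows from \eqref{near} and \eqref{orth} with $w=w^{t+1}$.
\end{proof}

\subsection{Convergence of BPDHG}
We first fix the barrier parameter. Applying \eqref{res} to two points $z$ and $\tilde z$ gives
\begin{equation}\label{firm}
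\|z-\tilde z\|^2=\|z^+-\tilde z^+\|^2+\|(z-z^+)-(\tilde z-\tilde z^+)\|^2+2\ip{x^+-\tilde x^+}{\tilde s^+-s^+}.
\end{equation}
The last inner product equals $\mu\sum_i(\lambda_i-1)^2/\lambda_i$, where $\lambda_i>0$ are the eigenvalues of $(\tilde x^+)^{-1}x^+$. Hence $\T_\mu$ is nonexpansive, and
\[
D_t:=r_{t-1}^2-r_t^2\ge0
\]
whenever steps $t-1$ and $t$ lie in the same loop. Comparing eigenvalues in \eqref{step} also gives
\begin{equation}\label{pert}
\|\T_\mu z-\T_{\mu'}z\|\le\frac{C\mu}{\lambda_{\min}\big((v^2+4\tau\mu I)^{1/2}\big)}\qquad(0\le\mu'\le\mu).
\end{equation}
Since $(v^2+4\tau\mu I)^{1/2}=x^++\tau s^+$, nonexpansiveness yields, for every $t$,
\begin{equation}\label{jump}
r_{t+1}\le r_t+\frac{C\mu(t)}{\lambda_{\min}(x^{t+1}+\tau s^{t+1})}\le r_t+C\sqrt{\mu(t)} .
\end{equation}

The next lemma is our main tool. If the residual hardly decreases, then $x$ and $s$ hardly change in relative terms, and this restricts the motion normal to $\mathcal L$.

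\begin{lemma}\label{le:diss}
Let steps $t-1$ and $t$ use the same $\mu$, and suppose that $D_t\le\mu$. With $\epsilon=\sqrt{D_t/\mu}$,
\begin{gather}
|x^t_{il}-x^{t+1}_{il}|\le\epsilon(x^{t+1}_{ii}x^{t+1}_{ll})^{1/2},\qquad |s^t_{il}-s^{t+1}_{il}|\le\epsilon(s^{t+1}_{ii}s^{t+1}_{ll})^{1/2},\label{dikin}\\
\nu_t\le C\epsilon(\sqrt\mu+W_t),\label{nu}\\
r_t^2\le C\epsilon\big[\mu+(r_t+u_t)(r_t+\sqrt\mu+W_t)\big].\label{key}
\end{gather}
\end{lemma}
\begin{proof}
Use \eqref{firm} with $z=z^{t-1}$ and $\tilde z=z^t$. Every eigenvalue $\lambda$ of $(x^{t+1})^{-1}x^t$ satisfies $(\lambda-1)^2/\lambda\le\epsilon^2/2\le1/2$. Thus $\lambda\in[1/2,2]$, and both $|\lambda-1|$ and $|\lambda^{-1}-1|$ are at most $\epsilon$. Write $g^t=(\Delta x,\Delta y)$ and $\Delta s=s^t-s^{t+1}$. We have shown that $\pm\Delta x\preceq\epsilon x^{t+1}$ and $\pm\Delta s\preceq\epsilon s^{t+1}$, which implies \eqref{dikin}. By \eqref{res} and \eqref{firm},
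\begin{equation}\label{second}
\|A\Delta x\|+\|A^\top\Delta y+\Delta s\|\le C\|g^{t-1}-g^t\|\le C\sqrt{D_t}.
\end{equation}
Now \eqref{nu} follows from \eqref{lin} for $L$.

By \eqref{second}, the matrix $\mathcal V(w^{t+1}-w^t)$ differs from $V_t-V_{t-1}$ by at most $C(\nu_t+\sqrt{D_t})$. Moreover $V_t-V_{t-1}\preceq\epsilon V_t$. Hence \eqref{tang} gives
\[
a_t^2=\ip{U_t}{\mathcal V(w^{t+1}-w^t)}\le\epsilon\ip{U_t}{V_t}+C\epsilon u_t(\sqrt\mu+W_t).
\]
Insert \eqref{VU} and \eqref{near}, and add $\nu_t^2\le r_t\nu_t$, to obtain \eqref{key}.
\end{proof}

We can now bound the length of a loop, although its barrier problem may have no solution.

\begin{lemma}\label{le:len}
Let $0<p\le1$. Every inner loop is finite. With $R_j^2:=1+\|z^0-z^\circ\|^2+2n\sum_{i\le j}k_i\mu_i$,
\[
k_j\mu_j\le C\mu_j^{2-2p}\log(2+R_j/\mu_j)+C\mu_j^{\gamma/5}R_j^2 .
\]
\end{lemma}
\begin{proof}
Suppose that the earlier loops are finite, put $\mu=\mu_j$, and consider the first $k$ steps of loop $j$. Define $R$ like $R_j$, with $k$ in place of $k_j$, and set
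\[
\Lambda=\frac{R^2}{k\mu}\ge1,\qquad \Omega=R^{2-\gamma}(\Lambda\mu)^\gamma .
\]
Since $\Lambda\mu\le R^2$ and $R\ge1$, we have $\Lambda\mu\le\Omega$.

Sum \eqref{fejer} with $w=z^\circ$. All iterates so far lie within $R$ of $z^\circ$, all residuals are at most $R$, and the mean of $r_t^2+u_t$ over the $k$ steps is at most $C\Lambda\mu$. The mean of $g^t$ has norm at most $2R/k\le2\Lambda\mu$. Apply Lemma~\ref{le:holder} to the mean of $(x^{t+1},y^{t+1},s^{t+1})$, using \eqref{res}. As $f$ is linear and $W_t^2\le CRf(x^{t+1},s^{t+1})$, the mean of $W_t^2$ is at most $C\Omega$. By Markov's inequality, at least $k/2$ of the steps satisfy
\[
r_t^2+u_t\le C\Lambda\mu\quad\text{and}\quad W_t^2\le C\Omega .
\]

Let $t$ be such a step, other than the first or the $k$th. Then $r_t>\widehat C\mu^p$, so $\mu\le C\mu^{1-p}r_t$ and $u_t\le C\Lambda r_t$. If $D_t\le\mu$, then \eqref{key} gives
\[
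r_t^2\le MD_t,\qquad M:=C(\mu^{2-2p}+\Lambda^2\Omega)/\mu\ge1 .
\]
If $D_t>\mu$, the same bound holds because $r_t^2\le C\Lambda\mu$. So each such step divides the squared residual by at least $1+1/M$. The residuals are nonincreasing, and before the $k$th step they lie between $\delta_j$ and $R$. Therefore $k\le CM\log(2+R/\mu)$, and
\begin{equation}\label{len}
k\mu\le C\big(\mu^{2-2p}+\Lambda^3R^{2-\gamma}\mu^\gamma\big)\log(2+R/\mu).
\end{equation}

If the loop were infinite, then $\Lambda\to2n$ and $R^2\sim2nk\mu$ as $k\to\infty$, contrary to \eqref{len}. So we may take $k=k_j$. If $\Lambda\ge\mu^{-\gamma/5}$, then $k\mu\le\mu^{\gamma/5}R^2$. Otherwise the claim follows from \eqref{len} and $\log(2+R/\mu)\le C(R/\mu)^{\gamma/5}$.
\end{proof}

We now let $j$ vary. Fej\'er monotone sequences approach their limit along normal directions of the target set. This idea is due to Rockafellar and was developed in \cite{BLW}. We adapt it to show that the barrier excludes limits on the relative boundary.

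\begin{lemma}\label{le:limit}
Let $0<p\le1$ and suppose that $\sum_t\mu(t)<\infty$. Then $z^t$ converges to a solution $\bar z$, and
\begin{equation}\label{bounded}
u_t\le C(r_t+\mu(t)),\qquad \dist(z^{t+1},Z^{**})\le C(d_t+r_t).
\end{equation}
If $d_t+r_t=o(\mu_j^{1-p})$ at the exit step $t$ of loop $j$, as $j\to\infty$, then $\bar z$ is maximally complementary.
\end{lemma}
\begin{proof}
By \eqref{fejer}, the iterates are bounded and $r_t\to0$. By \eqref{res} and $\ip{x^{t+1}}{s^{t+1}}\to0$, every cluster point $\bar z$ is a solution. Then \eqref{fejer} with $w=\bar z$ gives $z^t\to\bar z$. The first bound in \eqref{bounded} follows from \eqref{orth} with $w=z^\circ$. For the second, \eqref{near} gives $V(w^{t+1})\succeq-C(d_t+r_t)I$. Hence $(1-\lambda)w^{t+1}+\lambda z^\circ\in Z^{**}$ for some $0\le\lambda\le C(d_t+r_t)$.

For the last claim, suppose that $V(\bar z)$ is singular. Put
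\[
e_t=\|z^t-\bar z\|,\qquad S_t=\sum_{i\ge t}\mu(i),\qquad E_t=(e_t^2+2nS_t)^{1/2}.
\]
Sum \eqref{fejer} over $i\ge t$ and expand $\|z^t-w\|^2$ around $\bar z$. This gives
\begin{equation}\label{normal}
\ip{z^t-\bar z}{w-\bar z}+\sum_{i\ge t}\ip{V(w)}{U_i}\le\tfrac12E_t^2\qquad(w\in Z^{**}).
\end{equation}
For $i\ge t$, \eqref{fejer} shows that $\|z^{i+1}-\bar z\|$ and $r_i$ are at most $E_t$. So $\lambda_{\min}(V_i)\le CE_t$, and \eqref{tang} yields
\begin{equation}\label{push}
u_i\ge\kappa\mu(i)/E_t\qquad(i\ge t).
\end{equation}
Taking $w=z^\circ$ in \eqref{normal}, we get $S_t\le CE_t(e_t+E_t^2)$. Thus $E_t^2\le Ce_tE_t+CE_t^3$. Since $E_t\to0$, it follows that $0<E_t\le Ce_t$ for large $t$.

Now let $t$ run through the exit steps. There $u_t\le C\delta_j$, so \eqref{push} gives $e_t\ge\kappa\mu_j^{1-p}$. By \eqref{bounded} and the hypothesis, the solution $\hat z^t$ nearest to $z^t$ satisfies $\|z^t-\hat z^t\|=o(e_t)$. Along a subsequence, $(z^t-\bar z)/e_t$ and $(\hat z^t-\bar z)/e_t$ therefore converge to the same unit vector $h$. Dividing \eqref{normal} by $e_t$ shows that $\ip h{w-\bar z}\le0$ for every solution $w$. Taking $w=\hat z^t$, dividing by $e_t$ and passing to the limit gives $\|h\|^2\le0$, a contradiction.
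\end{proof}

\begin{theorem}\label{th:conv}
Let $0<p<1$ and $\alpha=\min\{3(1-p)/2,\ \gamma/5\}$. Then $k_j\le C\mu_j^{\alpha-1}$, and the whole sequence $z^t$ converges to a solution. If $p>2/(2+\gamma)$, this solution is maximally complementary.
\end{theorem}
\begin{proof}
Since $\log(2+R_j/\mu_j)\le C(R_j/\mu_j)^{(1-p)/2}$, Lemma~\ref{le:len} gives $k_j\mu_j\le C\mu_j^\alpha R_j^2$. Hence $(1-C\mu_j^\alpha)R_j^2\le R_{j-1}^2$. As $\sum_j\mu_j^\alpha<\infty$, the sequence $R_j$ is bounded. This proves the bound on $k_j$ and shows that $\sum_t\mu(t)<\infty$, so Lemma~\ref{le:limit} applies.

At exit steps, Lemma~\ref{le:holder} and \eqref{bounded} give $W_t^2\le C\delta_j^\gamma$. By \eqref{near}, $d_t+r_t\le C\mu_j^{p\gamma/2}$. This is $o(\mu_j^{1-p})$ when $p>2/(2+\gamma)$.
\end{proof}

\subsection{Iteration complexity of BPDHG}
Regularity at one solution makes the inner loops much shorter.

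\begin{theorem}\label{th:ms}
Suppose that the KKT mapping is metrically subregular at some solution, and let $2/3<p<1$. Then $z^t$ converges to a maximally complementary solution $\bar z$, and
\[
k_j\le C\log(2+1/\mu_j).
\]
All iterates after loop $j$ lie within $C\sqrt{\delta_j}$ of $\bar z$.
\end{theorem}
\begin{proof}
Subregularity passes to nearby solutions, so we may assume that it holds at $z^\circ$. The iterates converge by Theorem~\ref{th:conv}.

\emph{Step 1: the limit.} For a small fixed $\eta>0$, let
\[
(x',y',s')=(1-\eta)(x^\circ,y^\circ,s^\circ)+\eta(x^{t+1},y^{t+1},s^{t+1}).
\]
Let $x''$ and $s''$ be the positive semidefinite parts of $x'-s'$ and $s'-x'$. They are complementary, and $x'-x''=s'-s''$. Hence
\[
\|x'-x''\|^2=\ip{x'-x''}{s'-s''}\le\ip{x'}{s'}\le C(u_t+\mu(t)).
\]
If $\eta$ is small, $(x'',y')$ is close to $z^\circ$ for all $t$. Apply subregularity to $(x'',y')$ and $s''$. Since $\dist((x',y'),\mathcal L)=\eta d_t$, we obtain
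\begin{equation}\label{E1}
d_t^2\le C(r_t^2+u_t+\mu(t)).
\end{equation}
At exit steps this gives $d_t+r_t\le C\sqrt{\delta_j}=o(\mu_j^{1-p})$. By Lemma~\ref{le:limit}, $\bar z$ is maximally complementary. Thus $V(w^t)\succeq\kappa I$ for large $t$.

\emph{Step 2: a sharper form of \eqref{lin}.} Suppose that $Ax=0$ and that $x$ vanishes outside the blocks $BB$, $BT$ and $TB$. Let $I_T$ be the coordinate projector on $T$. For large $K$ and small $\epsilon$, the matrix $x^\circ+\epsilon x+K\epsilon^2I_T$ is positive semidefinite and complementary to $s^\circ$. Paired with $y^\circ$, it has residual $O(\epsilon^2)$ and distance at least $\kappa\epsilon\|x_{BT}\|$ from $Z^{**}$. So $x_{BT}=0$.

Similarly, suppose that $s=-A^\top y$ vanishes outside $NN$, $NT$ and $TN$. The point $(x^\circ,y^\circ+\epsilon y)$ with slack $s^\circ+\epsilon s+K\epsilon^2I_T$ shows that $s_{NT}=0$. Consequently, in \eqref{lin} for $L$ we may omit the blocks $BT,TB$ of $x$ and $NT,TN$ of $s$.

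\emph{Step 3: the length of a loop.} Let $j$ be large and $\mu=\mu_j$. By \eqref{fejer} with $w=w^t$,
\[
d_t^2+r_t^2+\kappa u_t\le d_{t-1}^2+2n\mu .
\]
With \eqref{E1}, this gives $(1+\kappa)d_t^2\le d_{t-1}^2+C\mu$. After $O(\log(1/\mu))$ steps of the loop, we therefore have $d_t^2+r_t^2+u_t\le C\mu$. From then on, $x^{t+1}_{NN}$ and $s^{t+1}_{BB}$ are $O(\mu)$, while $x^{t+1}_{TT}$ and $s^{t+1}_{TT}$ are $O(\sqrt\mu)$.

If $D_t\le\mu$, then \eqref{dikin} bounds every entry retained in Step 2 by $C\sqrt{D_t}$, and \eqref{second} gives $\nu_t^2\le CD_t$. If $D_t>\mu$, this follows from $r_t^2\le C\mu$. Also $a_t\le Cu_t\le\delta_j/2$. Hence $r_t^2\le\frac43\nu_t^2\le CD_t$ at the remaining interior steps. The residual decays geometrically, and the loop ends after $O(\log(1/\mu))$ further steps.

Finally, let $t$ be the exit step. By \eqref{fejer}, the squared distance from $w^{t+1}$ to every later iterate, and to $\bar z$, is at most $d_t^2+2n\sum_{i>j}k_i\mu_i\le C\delta_j$.
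\end{proof}

Under strict complementarity, the logarithm disappears and the endpoint $p=1$ can be included. We need estimates whose dependence on the size of the iterate is polynomial. They are related to the error bounds in \cite{LSZ,DLY,J}.

\begin{lemma}\label{le:sc}
Let $T=\emptyset$, $\mu=\mu(t)$ and $\Gamma\ge1$. Suppose that $\|z^{t+1}-z^\circ\|+r_t\le\Gamma$ and $u_t\le\Gamma\mu$. Writing $P$ for quantities of the form $C\Gamma^C$, we have
\[
V_t\succeq I/P,\qquad r_{t+1}\le r_t+P\mu,\qquad d_t\le P(r_t+\mu),\qquad \tr H_t\le P(r_t+\mu)^2 .
\]
If $t$ is an interior step and $D_t\le\mu$, then also $\nu_t^2\le PD_t$.
\end{lemma}
\begin{proof}
Write $x=x^{t+1}$ and $s=s^{t+1}$. Both have norm at most $C\Gamma$. From $\ip{x^\circ}{x^{-1}}=\ip{x^\circ}s/\mu\le C\Gamma$ we get $x\succeq x^\circ/P$. Likewise $s\succeq s^\circ/P$. This proves the first bound, and the second follows from \eqref{jump}.

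Since $T=\emptyset$, we have $\ip{V_t}{H_t}=\ip{V_t}{U_t}-n\mu$. So \eqref{VU} gives
\[
\tr H_t\le P(r_t+\mu)(d_t+r_t).
\]
The Schur complement formula reads $H_t=\diag(s_{BN}s_{NN}^{-1}s_{NB},\ x_{NB}x_{BB}^{-1}x_{BN})$. Hence $\|x_{BN}\|^2+\|s_{BN}\|^2\le P\tr H_t$, and \eqref{lin} gives
\[
d_t\le P\big(r_t+\mu+\sqrt{\tr H_t}\big).
\]
The last two displays imply the third and fourth bounds. The final claim follows from \eqref{nu} and $W_t^2\le C\Gamma u_t$.
\end{proof}

The following is our main result.

\begin{theorem}\label{th:main}
Run Algorithm~\ref{alg} with any $z^0$, $\mu_0$, $\widehat C$ and $\theta$. Suppose that either
\begin{enumerate}
\item[(a)] problem \eqref{P} is a solvable LP and $0<p\le1$, or
\item[(b)] problem \eqref{P} has a strictly complementary solution and $2/3<p\le1$.
\end{enumerate}
Then $\sup_jk_j<\infty$, and there is a solution $\bar z$ such that $\|z^t-\bar z\|\le C\mu_j^p$ at every step $t$ of loop $j$. In particular, $z^t$ converges R-linearly in $t$. If $p>1/2$, then $\bar z$ is strictly complementary.
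\end{theorem}
\begin{proof}
In both cases $T=\emptyset$. On $\{w\in\mathcal L\mid V(w)\succ0\}$, consider the convex function
\[
\phi(w)=-\log\det V(w),\qquad \nabla\phi(w)=-\mathcal V^*V(w)^{-1}.
\]

\emph{Step 1: $\sum_t\mu(t)<\infty$.} For $p<1$ this was shown in Theorem~\ref{th:conv}. Let $p=1$. By Lemma~\ref{le:len},
\[
R_j^2-R_{j-1}^2\le C(j+\log R_j)+C\mu_j^{\gamma/5}R_j^2\qquad(j\ge1).
\]
Sum this from an index beyond which the coefficients $C\mu_j^{\gamma/5}$ add up to at most $1/2$. As $R_j$ is increasing, we get $R_j^2\le C+Cj(j+\log R_j)$, and so $R_j=O(j)$.

Write $P_j$ for quantities of the form $Cj^C$, and let $j$ be large. By \eqref{orth}, $u_t\le C(\mu_j+R_jr_t)$ in loop $j$. Thus Lemma~\ref{le:sc} applies with $\Gamma=P_j$ at the exit step of loop $j-1$. It shows that the first residual of loop $j$, and hence every residual of that loop, is at most $P_j\mu_j$. Therefore the lemma applies with $\Gamma=P_j$ throughout loop $j$. Since $\mu_j$ decays geometrically, \eqref{near} gives $V(w^{t+1})\succeq I/P_j$, and \eqref{tang} becomes
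\begin{equation}\label{grad}
w^{t+1}-w^t=-\mu_j\nabla\phi(w^{t+1})+\varepsilon^t,\qquad\|\varepsilon^t\|\le P_j\mu_j^2 .
\end{equation}
By convexity,
\[
\phi(w^t)-\phi(w^{t+1})\ge\ip{\nabla\phi(w^{t+1})}{w^t-w^{t+1}}\ge\frac{a_t^2-\|\varepsilon^t\|^2}{2\mu_j}.
\]
At interior steps, $a_t^2>\widehat C^2\mu_j^2-\nu_t^2$ and $D_t\le P_j\mu_j^2\le\mu_j$. Over these steps, $\sum\nu_t^2\le P_j\sum D_t\le P_j\mu_j^2$. So $\phi$ decreases during loop $j$ by at least $\widehat C^2k_j\mu_j/4-P_j\mu_j$. At the end of that loop, $\phi\ge-n\log(CR_j)$. Summing over the loops gives $R_j^2\le C+C\log R_j$. Hence $R_j$ is bounded, as claimed. In particular, \eqref{grad} now holds with a constant in place of $P_j$.

\emph{Step 2: the limit, for $p>1/2$.} By Lemma~\ref{le:limit}, $z^t\to\bar z$. We have $W_t\le C\sqrt{u_t}$, and $W_t\le u_t$ for an LP. At exit steps, $d_t+r_t$ is therefore $O(\delta_j)$ in case (a) and $O(\sqrt{\delta_j})$ in case (b). Both are $o(\mu_j^{1-p})$, so $\bar z$ is strictly complementary.

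For large $t$, \eqref{orth} with $w=w^{t+1}$ now gives $u_t\le C(\mu(t)+r_td_t)$. Since $d_t\le C(r_t+\sqrt{u_t})$, we get $u_t\le C(\mu(t)+r_t^2)$. So Lemma~\ref{le:sc} applies with a constant $\Gamma$ whenever $r_t^2\le\mu(t)$. Apply it first at the exit step of loop $j-1$, and then within loop $j$. For large $j$ this gives
\begin{equation}\label{within}
r_t\le C\delta_j,\qquad a_t\le Cu_t\le C\mu_j,\qquad \sum_{t\text{ interior}}\nu_t^2\le C\delta_j^2\qquad\text{in loop }j.
\end{equation}

\emph{Step 3: bounded loops, for $p>1/2$.} Let $G_t=\|\nabla\phi(w^t)\|$ and $G=\|\nabla\phi(\bar z)\|$. Suppose first that $p<1$, or that $p=1$ and $G<\widehat C$. By \eqref{within} or \eqref{grad}, $a_t^2\le(1-\kappa)\delta_j^2$ for large $j$. Every interior step then has $\nu_t^2\ge\kappa\delta_j^2$, and \eqref{within} bounds the number of such steps.

It remains to treat $p=1$ and $G\ge\widehat C$. The vector $h=\nabla\phi(\bar z)$ is a nonzero element of the range of $\mathcal V^*$. So $\mathcal Vh\ne0$, and
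\[
\lambda:=\ip h{\nabla^2\phi(\bar z)h}=\|V(\bar z)^{-1/2}(\mathcal Vh)V(\bar z)^{-1/2}\|^2>0 .
\]
By \eqref{grad} and Taylor's formula,
\[
\nabla\phi(w^i)=\big(I+\mu(i)\nabla^2\phi(w^{i+1})\big)\nabla\phi(w^{i+1})+O(\mu(i)^2).
\]
Hence $G_i^2-G_{i+1}^2\ge\lambda\mu(i)$ for large $i$. At the exit step $t$ of loop $j-1$ we have $a_t\le\widehat C\mu_{j-1}$, so \eqref{grad} gives $G_{t+1}\le G+C\mu_j$. Summing over $i>t$ yields
\[
\lambda k_j\mu_j\le G_{t+1}^2-G^2\le C\mu_j .
\]
Thus $k_j$ is bounded in this case too.

\emph{Step 4: LP with $p\le1/2$.} Let $\Delta_t=\dist(z^t,Z^{**})$. By \eqref{near} and \eqref{bounded}, $\Delta_{t+1}\le C(r_t+\mu(t))$. By \eqref{fejer}, $\Delta_{t+1}^2+r_t^2\le\Delta_t^2+2n\mu(t)$. So loop $j$ starts with $\Delta_t\le C\delta_j$, and $(1+\kappa)\Delta_{t+1}^2\le\Delta_t^2+C\mu_j$ within it. Its $k$th step therefore has
\[
r_t^2\le C(1+\kappa)^{-k}\delta_j^2+C\mu_j .
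\]
This bounds $k_j$ if $p<1/2$. If $p=1/2$, then $r_t$, $u_t$ and $W_t$ are $O(\sqrt{\mu_j})$. By \eqref{key}, every interior step has $D_t\ge\kappa\mu_j$. These $D_t$ sum to at most $C\mu_j$, so $k_j$ is again bounded.

In all cases $k_j\le C$, and $r_t\le C\delta_j$ in loop $j$. Thus $\|z^t-\bar z\|\le\sum_{i\ge t}r_i\le C\delta_j$.
\end{proof}

For LP, the asymptotic factor has an explicit bound that involves neither the starting point nor a Hoffman constant. For PDHG, such a spectral bound is known when the limit is strictly complementary \cite{J}.

\begin{corollary}
Consider a solvable LP and $1/2<p<1$. Let $\varsigma$ be the smallest positive singular value of the column submatrix $A_B$, and let $\rho=(1-\tau\sigma\varsigma^2)^{1/2}$, with $\rho=0$ if $A_B=0$. Then
\[
\limsup_{t\to\infty}\|z^t-\bar z\|^{1/t}\le\max\{\theta,\rho\}.
\]
\end{corollary}
\begin{proof}
Since $\bar z$ is strictly complementary, \eqref{pert} gives $z^{t+1}-\bar z=M(z^t-\bar z)+O(\mu(t))$. Here $M$ is the linear map $x_B^+=x_B+\tau A_B^\top y$, $x_N^+=0$, $y^+=y-\sigma A(2x^+-x)$. On $\{x_N=0\}$, it splits into the identity on $L$ and one $2\times2$ block for each positive singular value $\varsigma_i$ of $A_B$. That block has nonreal eigenvalues and determinant $1-\tau\sigma\varsigma_i^2$. So $L$ has an invariant complement on which $M$ has spectral radius $\rho$.

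Given $\epsilon>0$, let $\zeta_t$ be the size of the component of $z^t-\bar z$ in this complement, in a norm with $\|M\|\le\rho+\epsilon$. Then $\zeta_{t+1}\le(\rho+\epsilon)\zeta_t+C\mu(t)$ and $r_t\le C(\zeta_t+\mu(t))$. At exit steps $\mu(t+1)=\theta\mu(t)$. At all other steps $\mu(t+1)=o(r_t)$, because $p<1$. Hence, for large $K$, the quantity $\zeta_t+K\mu(t)$ eventually contracts by the factor $\max\{\theta,\rho\}+2\epsilon$. Summing the $r_t$ and letting $\epsilon\to0$ proves the claim.
\end{proof}

\begin{remark}
The basic experimental test of \cite{ZCV} compares another norm of \eqref{res} with a multiple of $\mu$. Steps 1 and 2 above use only that $r_t\le C\delta_j$ at exit steps and $r_t\ge\kappa\delta_j$ at all other steps. So that test also gives convergence of Algorithm~\ref{alg} to a strictly complementary solution. Our bound on $k_j$ for $p=1$ uses the $Q$-norm.
\end{remark}

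\begin{proposition}[Total iteration bounds]\label{pr:total}
As $\iota\to0$, the number of steps needed for $\|z^t-\bar z\|\le\iota$ and $\mu(t)\le\iota$ is
\begin{enumerate}
\item[(i)] $O(\log(1/\iota))$ under the assumptions of Theorem~\ref{th:main};
\item[(ii)] $O(\log^2(1/\iota))$ under those of Theorem~\ref{th:ms}, and $O(\log(1/\iota))$ if the update of $\mu$ is replaced by $\mu_{j+1}=\min\{\theta\mu_j,\mu_j^2\}$.
\end{enumerate}
If we assume only $Z^{**}\ne\emptyset$ and take $1-\gamma/5<p<1$, then
\[
\|Ax^t-b\|+\|s(y^t)-s^t\|+\ip{x^t}{s^t}\le\iota
\]
is reached within $O(\iota^{-\beta})$ steps, where $\beta=(1-\alpha)/p<1$.
\end{proposition}
\begin{proof}
In (i) and (ii) it suffices to reduce $\mu_j$ below a fixed power of $\iota$, which takes $O(\log(1/\iota))$ loops. Sum the bounds on $k_j$. With the quadratic update, $\log(1/\mu_j)$ eventually doubles in each loop, so the sum has the order of its last term.

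For the final claim, the residual after loop $j$ is $O(\mu_j^p)$ by \eqref{res}. By Theorem~\ref{th:conv}, $\sum_{i\le j}k_i=O(\mu_j^{\alpha-1})$. The choice of $p$ ensures that $\alpha>1-p$.
\end{proof}

\section{Lower Bounds on LP and SDP Instances}\label{sec:ex}
We show that the ranges of $p$ in Theorem~\ref{th:main} cannot be enlarged. Both instances have a surjective $A$ and strictly feasible primal and dual problems.

\subsection{Tolerances that are too tight}
\begin{proposition}\label{pr:tight}
Let $p>1$. Apply Algorithm~\ref{alg} to $\min\{x_3\mid x_1+x_2=2,\ x\ge0\}$, with $x^0_1\ne x^0_2$. For a sequence of accuracies $\iota\to0$, at least $\kappa/\iota$ steps are needed to produce a point within $\iota$ of $Z^{**}$.
\end{proposition}
\begin{proof}
Each barrier problem has a solution, so each loop is finite by \eqref{firm}. By \eqref{jump}, $r_t\to0$. Then \eqref{res} gives $x_1^t+x_2^t\to2$ and $s_3^t\to1$. The difference $\omega_t=x_1^t-x_2^t$ satisfies
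\[
\omega_t=\Big(1+\frac{\tau\mu(t)}{x_1^{t+1}x_2^{t+1}}\Big)\omega_{t+1}.
\]
At the exit step of loop $j$ we have $|\omega_t-\omega_{t+1}|\le C\delta_j$, and so $|\omega_{t+1}|\le C\mu_j^{p-1}$. Thus $|\omega_t|$ decreases to zero and $x_1^tx_2^t\to1$. Taking logarithms in the recursion gives $\sum_{i\le j}k_i\mu_i\ge\kappa j-C$. Hence $k_j\ge\kappa/\mu_j$ for infinitely many $j$.

Every point produced up to the end of loop $j$ has $x_3^{t+1}=\mu(t)/s_3^{t+1}\ge\kappa\mu_j$. Since every solution has $x_3=0$, the claim follows.
\end{proof}

\subsection{Tolerances that are too loose}
Consider the following SDP in $2\times2$ matrices $X,Y\succeq0$ and scalars $q_0,q_1,q_2\ge0$:
\begin{equation}\label{ex}
\begin{aligned}
\min\quad&Y_{22}+q_0\\
\text{s.t.}\quad&X_{11}=1,\qquad q_1-10X_{12}+3Y_{11}=1,\qquad q_2+\sqrt2(Y_{11}-3X_{12})=1,\\
&3(q_0-X_{22})-2Y_{12}=0,\qquad q_0-X_{22}=0 .
\end{aligned}
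\end{equation}
The choices $X=I$, $Y=I/10$ and $y=(-1000,-1,-1,0,1/2)$ give strictly feasible points. The choices $X=\diag(1,0)$, $Y=\diag(1/10,0)$ and $y=(0,0,0,0,1/2)$ give a strictly complementary solution. In particular, every solution has $X_{12}=0$. The proof below uses a second order expansion at a degenerate solution, in the spirit of \cite{KY}.

\begin{proposition}\label{pr:loose}
Let $\tau=12\sigma$ and $\theta\in(0,1)$. Suppose that $0<p<2/3$, or that $p=2/3$ and $\widehat C$ is sufficiently large. Then there are $z^0$ and $\mu_0>0$ for which Algorithm~\ref{alg} on \eqref{ex} has $\dist(z^t,Z^{**})=\Theta(1/t)$.
\end{proposition}
\begin{proof}
In this proof, constants do not depend on $z^0$, $\mu_0$ or $\widehat C$. Let $\bar z$ be the solution with $X=\diag(1,0)$, $Y=0$, $q=(0,1,1)$ and $y=0$. At $\bar z$, the matrix $v$ in \eqref{step} has the blocks $\diag(1,0)$, $\diag(0,-\tau)$, $-\tau$, $1$, $1$.

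Define $\widetilde\T$ by changing the $x$-update as follows. In each $2\times2$ block of $v$, keep the spectral component of the larger eigenvalue. Keep also the entries for $q_1,q_2$, and set $q_0=0$. This map is analytic near $\bar z$ and fixes $\bar z$.

\emph{First order.} The derivative of $v\mapsto x^+$ at this point is the orthogonal projector onto
\[
\mathbb F=\{X_{22}=Y_{12}=Y_{22}=q_0=0\}.
\]
The computation behind \eqref{firm} shows that $M=\widetilde\T'(\bar z)$ satisfies $\|z\|^2=\|Mz\|^2+\|z-Mz\|^2$. So $M$ maps the orthogonal complement of its fixed space $\mathcal C$ into itself, with norm $\rho<1$. Here
\[
\mathcal C=\{(x,y)\mid x\in\mathbb F,\ Ax=0,\ y_1=y_2=y_3=0\}.
\]
Use the coordinates $\xi=(X_{12},\,Y_{11}-3X_{12},\,y_4,\,y_5)$ on $\mathcal C$. Then
\[
\|x\|^2=2\xi_1^2+(3\xi_1+\xi_2)^2+(\xi_1-3\xi_2)^2+2\xi_2^2=12(\xi_1^2+\xi_2^2),
\]
so the squared $Q$-norm on $\mathcal C$ is $|\xi|^2/\sigma$, where $|\cdot|$ is the Euclidean norm.

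\emph{Second order.} Write $z=\bar z+\xi+\chi$ with $\xi\in\mathcal C$ and $\chi\perp\mathcal C$, and suppose that $\chi=O(|\xi|^2)$. Put $\ell_1=3\xi_3+\xi_4$ and $\ell_2=3\xi_1+\xi_2$. Let $X,Y$ be the blocks produced by $\widetilde\T$, and let $S,S'$ be the corresponding blocks of $(x^+-v)/\tau$. Up to $O(|\xi|^2)$,
\[
X_{11}=S'_{22}=1,\qquad X_{12}=\xi_1,\qquad S'_{12}=\xi_3,\qquad S_{22}=\ell_1,\qquad Y_{11}=\ell_2 .
\]
These four blocks have rank at most one, and $XS=YS'=0$. Hence, up to $O(|\xi|^3)$,
\[
X_{22}=\xi_1^2,\qquad S_{12}=-\ell_1\xi_1,\qquad S'_{11}=\xi_3^2,\qquad Y_{12}=-\ell_2\xi_3 .
\]
Identity \eqref{res} also holds for $\widetilde\T$. For $\xi'\in\mathcal C$ it gives
\[
\ip{\widetilde\T z-z}{\xi'}=(2S_{12}+3S'_{11})\xi'_1+S'_{11}\xi'_2+(3X_{22}+2Y_{12})\xi'_3+X_{22}\xi'_4 .
\]
So $\widetilde\T$ changes $\xi$ to $\xi+\sigma F(\xi)+O(|\xi|^3)$, where
\[
F(\xi)=(3\xi_3^2-2\ell_1\xi_1,\ \xi_3^2,\ 3\xi_1^2-2\ell_2\xi_3,\ \xi_1^2).
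\]

At $\xi^*=(1,-1,1,-1)$ we have $\ell_1=\ell_2=2$ and $F(\xi^*)=-\xi^*$. The Jacobian $F'(\xi^*)$ acts on each of the pairs $(\xi_1,\xi_4)$ and $(\xi_3,\xi_2)$ as $\left[\begin{smallmatrix}-4&-2\\2&0\end{smallmatrix}\right]$, whose only eigenvalue is $-2$. Thus $\Psi(\zeta)=\xi^*+\zeta+F(\xi^*+\zeta)$ vanishes at $0$, and $\Psi'(0)$ has only the eigenvalue $-1$. By Lyapunov's theorem, there are a norm $|\cdot|_*$ and a small $\eta>0$ such that
\begin{equation}\label{lyap}
|\zeta+h\Psi(\zeta)|_*\le(1-\kappa h)\eta\qquad\text{for }|\zeta|_*\le\eta\text{ and small }h>0 .
\end{equation}
We take $\eta$ so small that $\xi_1,\ell_1,\ell_2\ge1/2$ at all these points $\xi^*+\zeta$.

\emph{Induction.} Let $h_t=1/(t+t_0)$, decompose $z^t=\bar z+\xi^t+\chi^t$, and put $\zeta^t=\sigma\xi^t/h_t-\xi^*$. Start from $\zeta^0=0$, $\chi^0=0$ and $\mu_0=\epsilon h_0^3$. We claim that, for suitable $\epsilon\in(0,1]$, $K$ and $t_0$,
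\[
|\zeta^t|_*\le\eta,\qquad\|\chi^t\|\le Kh_t^2,\qquad\mu(t)\le\epsilon h_t^3\qquad\text{for all }t.
\]
Assume this at step $t$. The two small eigenvalues of $v$ are $-\tau\ell_1+O(h_t^2)$ and $\ell_2+O(h_t^2)$, with $\ell_1,\ell_2$ evaluated at $\xi^t$. If $t_0$ is large in terms of $K$, they are at most $-\kappa h_t$ and at least $\kappa h_t$, respectively. So $\T_0z^t=\widetilde\T z^t$, and \eqref{pert} gives $\|z^{t+1}-\widetilde\T z^t\|\le C\epsilon h_t^2$. Therefore
\[
|\zeta^{t+1}-\zeta^t-h_t\Psi(\zeta^t)|_*\le C\epsilon h_t+C_Kh_t^2,\qquad
\|\chi^{t+1}\|\le(\rho K+C)h_t^2,\qquad r_t\le C_Kh_t^2,
\]
where only $C_K$ depends on $K$. Choose $\epsilon$ small, then $K>C/(1-\rho)$, and then $t_0$ large. By \eqref{lyap}, the first two claims hold at $t+1$.

If $t$ is an exit step, then $\mu(t+1)=\theta\mu(t)\le\epsilon h_{t+1}^3$. Otherwise
\[
\mu(t+1)<(r_t/\widehat C)^{1/p}\le(C_K/\widehat C)^{1/p}h_t^{2/p}.
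\]
This is at most $\epsilon h_{t+1}^3$ if $p<2/3$ and $t_0$ is large, or if $p=2/3$ and $\widehat C$ is large. The induction is complete. It gives $\|z^t-\bar z\|\le Ch_t$ and $X^t_{12}\ge\kappa h_t$, which proves the proposition.
\end{proof}

\begin{remark}
The induction also applies with $\mu\equiv0$. So ordinary PDHG has error $\Theta(1/t)$ from this starting point. With the same starting point and step sizes, BPDHG converges linearly for every $p\in(2/3,1]$.
\end{remark}

\section{Conclusions}
With a tolerance $\widehat C\mu^p$, BPDHG is guaranteed to converge linearly on all solvable LPs exactly when $0<p\le1$. On all SDPs with a strictly complementary solution, this is guaranteed exactly when $2/3<p\le1$. The rank and strict feasibility assumptions of \cite{ZCV} are not needed, and the tighter tolerances analyzed there can be exponentially slower. We have not obtained explicit bounds on the initial phase. Without strict complementarity, the case $p=1$ and the sharpness of the $\log^2$ bound remain open.

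\end{document}
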